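\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\def\dynamics{\mathbf{d}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{center}
{\Large{\bf Opinion Evolution inside a group of friends and foes: tight bounds for bounded-degree networks}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The individuals of an undirected network of trusting and distrusting relationships hold one of two opinions, which they revise simultaneously according to a threshold rule. If degrees are bounded, a network of $n$ individuals is known to meet $O(n)$ opinion configurations. This paper determines how far that bound can be improved when only a group of $s$ individuals is observed. For every fixed bound $\Delta\geq 4$ on the degrees, the worst-case number of configurations met by the group is $\Theta(\min\{2^s,s^{1-\alpha}n^{\alpha}\})$, for an explicit exponent $\alpha=\alpha(\Delta)$. The worst-case number of times at which a single individual departs from the opinion it had two steps before is $\Theta(n^{\alpha})$, which is $\Theta(\sqrt n)$ for $\Delta=5$. The upper bounds hold for every local threshold-based dynamics on signed graphs, and they are attained by the deterministic Majority Rule on unsigned graphs. The main step is a construction showing that, under the Majority Rule, every sequence of $T$ opinions is displayed by some individual in a network of maximum degree at most $\Delta$ and size $O(T^{1/\alpha})$.
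\end{abstract}

\section{Introduction}
Threshold models describe individuals who adopt an opinion when enough of their acquaintances support it \cite{Granovetter1978}. When all individuals update at the same time, the outcome depends heavily on whether relationships are mutual. In directed networks, deciding whether majority updates converge is {\sc PSpace}-complete \cite{CLPT2020}. In undirected networks, an equilibrium or a cycle of length two is always reached \cite{GO1980}, and an energy function bounds the time this takes \cite{GFP1985}.

Di Ianni \cite{DiIanni2022} introduced the {\em local threshold-based} dynamics, in which the threshold of an individual depends on its degree and on its current opinion. They include the deterministic Majority Rule and the underpopulation rule of \cite{Chatterjee2020}. It is proved in \cite{DiIanni2022}, extending \cite{Chatterjee2020}, that an undirected unsigned graph $G=(V,E)$ of maximum degree $\Delta$ meets at most $4|E|+2|V|+4\Delta(\Delta+1)|V|+2$ configurations under any such dynamics. The proof counts, in the histories of all nodes together, the times at which a node differs from its own opinion of two steps before. Such an event will be called a {\em reversal}. One of the problems posed in \cite{DiIanni2022}, {\sc ReachTarget}, concerns only a target set of individuals. This suggests asking what share of the reversals, and of the configurations, a given set can account for.

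For a single node under majority updates, upper bounds follow from the study of infinite graphs by Moran \cite{Moran1995} and by Ginosar and Holzman \cite{GH2000}. In the form given by Tamuz and Tessler \cite[Theorem 1.5]{TT2015}, if all degrees are odd and at most $\Delta$, a node having $n_r$ nodes at distance $r$ makes $O\big(\sum_r (\frac{\Delta-1}{\Delta+1})^r n_r\big)$ reversals. For $n$ nodes and fixed odd $\Delta\geq5$, this gives
\begin{equation}\label{eq::old}
O\big(n^{\alpha'}\big), \qquad \alpha'=1-\frac{\log((\Delta+1)/(\Delta-1))}{\log(\Delta-1)}.
\end{equation}
Bounds of the same kind, namely $O(\log n)$ for $\Delta=3$ and $O(n^{1-\varepsilon(\Delta)})$ in general, are proved in \cite{MMRT2023} and used there to certify the outcome of majority dynamics. Papp and Wattenhofer \cite{PW2020} studied a different model, in which an adversary updates one node at a time and a node switches only if it gains at least a fixed fraction of its degree. They bounded the stabilization time, and for a wide range of fractions they matched their bound up to $\varepsilon$ in the exponent, using graphs of unbounded degree.

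\subsection*{Paper contributions}
Throughout the paper $\Delta\geq4$ is a fixed integer, and the constants in asymptotic notation depend on $\Delta$ only. Let
\begin{equation}\label{eq::alpha}
\alpha=\alpha(\Delta)=\max_{p\in\mathbf{N},\ 1\leq p\leq \Delta/2-1}\ \frac{\log\big((\Delta-p)/(p+1)\big)}{\log\big((\Delta-p)/p\big)} .
\end{equation}
The first theorem extends the count of reversals in \cite{DiIanni2022} from the whole graph to any set of nodes.

\begin{theorem}\label{thm::upper}
Let $G$ be an undirected signed graph with $n$ nodes and maximum degree at most $\Delta$. Under any local threshold-based dynamics and from any initial configuration, any $s$ nodes of $G$ make $O(s^{1-\alpha}n^{\alpha})$ reversals in total.
\end{theorem}

The second theorem is the main result. It shows that this many reversals can be produced, at freely chosen times.

\begin{theorem}\label{thm::histories}
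Let $w^1,\ldots,w^s\in\{-1,1\}^T$ be words with $f_1,\ldots,f_s$ reversals. There are an undirected unsigned graph of maximum degree at most $\Delta$ with
\[ O\Big(T+\sum_{i=1}^s (f_i+1)^{1/\alpha}\Big) \]
nodes, an initial configuration, and distinct nodes $v_1,\ldots,v_s$ such that, under the deterministic Majority Rule, the history of each $v_i$ begins with $w^i$.
\end{theorem}

Together, the two theorems determine the worst case for every size of the observed group.

\begin{theorem}\label{thm::tight}
Let $1\leq s\leq n$. Over all local threshold-based dynamics, all undirected signed graphs with $n$ nodes and maximum degree at most $\Delta$, all initial configurations and all sets $S$ of $s$ nodes,
\begin{itemize}
\item[(i)] the maximum total number of reversals in $S$ is $\Theta(s^{1-\alpha}n^{\alpha})$;
\item[(ii)] the maximum number of configurations met by $S$ is $\Theta(\min\{2^s,s^{1-\alpha}n^{\alpha}\})$.
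\end{itemize}
Both orders of growth are attained by the deterministic Majority Rule on unsigned graphs.
\end{theorem}

For $s=1$, part (i) replaces the exponent in (\ref{eq::old}) by the exact one. The first values are listed below. As $\Delta$ grows, $1-\alpha$ has order $1/\Delta$, whereas $1-\alpha'$ has order $1/(\Delta\log\Delta)$.
\begin{center}
\begin{tabular}{c|cccccc}
$\Delta$ & 4 & 5 & 6 & 7 & 8 & 9\\ \hline
$\alpha$ & 0.369 & $1/2$ & 0.569 & 0.613 & 0.644 & 0.676\\
$\alpha'$ & & 0.708 & & 0.839 & & 0.893
\end{tabular}
\end{center}

The proof of Theorem \ref{thm::upper} follows the method of \cite{PW2020}: switches are paid for by an acyclic flow, the flow leaving the observed nodes is removed, and a power of the remaining flow serves as a potential. In fact, (\ref{eq::alpha}) is the function $f(1/\Delta)$ of \cite{PW2020} with its maximization restricted to integer $p$. The restriction matters, since $f(1/5)>0.51$. What is added here is this restriction, the treatment of simultaneous updates with opinion-dependent thresholds, and the removal of the loss $\varepsilon$.

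As to Theorem \ref{thm::histories}, the idea of dictating a node's opinions from outer layers of the graph goes back to \cite{Moran1995,GH2000}, and layers with a fixed ratio of inputs to outputs appear in \cite{PW2020}. Two further difficulties arise here. There is no adversary to schedule the updates, so the graph must keep time by itself. Moreover, a node can drive several others only if they need the same sequence of opinions from it, and enough such coincidences must be arranged while losing only a constant factor over all layers.

Definitions are given in Section \ref{sec::preliminaries}. The three theorems are proved in Sections \ref{sec::upper}, \ref{sec::histories} and \ref{sec::tight}, respectively.

\section{Preliminary definitions and notations}\label{sec::preliminaries}
An undirected {\em signed} graph $G=(V,E,\lambda)$ is a finite simple graph with a labeling $\lambda:E\rightarrow\{-1,1\}$. It is {\em unsigned} if all labels are $1$. The set of neighbors of $u$ is $N(u)$. An {\em opinion configuration} is a function $\omega:V\rightarrow\{-1,1\}$. At $\omega$, a neighbor $v$ {\em pushes} $u$ to $\lambda(u,v)\omega(v)$, and $P(u)$ is the number of neighbors pushing $u$ to $1$.

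A {\em local threshold-based} dynamics $\dynamics$ is given by two functions $\theta^+,\theta^-:\mathbf{N}\rightarrow\mathbf{N}$. A node $u$ with opinion $1$ has next opinion $1$ if and only if $P(u)\geq\theta^+(|N(u)|)$. A node $u$ with opinion $-1$ has next opinion $1$ if and only if $P(u)\geq\theta^-(|N(u)|)$. All thresholds may be assumed to be at most $\Delta+1$. The {\em deterministic Majority Rule} is the case in which $u$ takes the sign of $\sum_{v\in N(u)}\lambda(u,v)\omega(v)$ and keeps its opinion if this sum is zero.

Starting from $\omega_1=\omega$, simultaneous updates produce the configurations $\omega_{t+1}=\dynamics(G,\omega_t)$. As in \cite{Chatterjee2020}, the {\em history} of $u$ is the infinite word $\omega_1(u)\omega_2(u)\ldots$. A {\em reversal} of a word $w$ is an index $t$ with $w_{t+1}\neq w_{t-1}$, and the reversals of a node are those of its history. In the notation of \cite{DiIanni2022}, they are the matches of $0?1$ and $1?0$. The configurations {\em met by} a set $S\subseteq V$ are the distinct restrictions of $\omega_1,\omega_2,\ldots$ to $S$.

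Finally, let $q=1/\alpha>1$. Taking $p=1$ in (\ref{eq::alpha}) shows that $q\leq2$ for $\Delta\geq5$ and that $q<3$ for $\Delta=4$.

\section{Local threshold-based dynamics in undirected signed graphs: reversals of a set of nodes}\label{sec::upper}
Fix a dynamics, a graph $G$ with $n$ nodes and maximum degree at most $\Delta$, an initial configuration and a time $H\geq2$. Let $f(u)$ be the number of reversals $t\leq H$ of node $u$. None of the bounds below depends on $H$, so they hold for entire histories.

A {\em flow} orients some of the edges and gives each of them a positive value. The total values entering and leaving $u$ are $\inn(u)$ and $\out(u)$. The first lemma is an edge-by-edge form of the energy argument of \cite{GFP1985}.

\begin{lemma}\label{lemma::flow}
Let $\sigma=6\Delta+6$. There is a flow $\varphi$ without directed cycles such that, for every node $u$, each edge at $u$ has value at most $f(u)+1$ and
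\begin{equation}\label{eq::balance}
\inn(u)+\sigma\geq\out(u)+f(u)+1 .
\end{equation}
In particular, $\sum_{u}(f(u)+1)\leq\sigma n$.
\end{lemma}
\begin{proof}
For a node $u$ of degree $k$, let $a_u=\theta^-(k)-\theta^+(k)$, $b_u=k+1-\theta^+(k)-\theta^-(k)$ and
\[ h_t(u)=\sum_{v\in N(u)}\lambda(u,v)\omega_t(v)+a_u\omega_t(u)+b_u . \]
Then $h_t(u)=2(P(u)-\theta)+1$, where $\theta$ is the threshold that applies to $u$ at time $t$. Hence $h_t(u)$ is an odd integer with sign $\omega_{t+1}(u)$. Let $\delta_t(u)=(\omega_{t+1}(u)-\omega_{t-1}(u))/2$ and $W(v,u)=\lambda(u,v)\sum_t\delta_t(u)\omega_t(v)$, where all sums over $t$ run from $2$ to $H$. Since $\delta_t(u)h_t(u)\geq|\delta_t(u)|$,
\[ f(u)\leq\sum_{v\in N(u)}W(v,u)+a_u\sum_t\delta_t(u)\omega_t(u)+b_u\sum_t\delta_t(u). \]
The last two sums telescope, and their absolute values are at most $1$ and $2$. As $|a_u|\leq\Delta+1$ and $|b_u|\leq2\Delta+2$, it follows that $f(u)\leq\sum_vW(v,u)+5\Delta+5$.

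For an edge $uv$, let $\psi_t=\omega_{t+1}(u)\omega_t(v)+\omega_t(u)\omega_{t+1}(v)$. Then
\[ |W(v,u)+W(u,v)|=\tfrac12\Big|\sum_t(\psi_t-\psi_{t-1})\Big|\leq2 . \]
So the antisymmetric function $\varphi(v,u)=(W(v,u)-W(u,v))/2$ differs from $W(v,u)$ by at most $1$. Orient the edge from $v$ to $u$ when $\varphi(v,u)>0$. This gives (\ref{eq::balance}), and the bound on the values follows from $|W(v,u)|\leq f(u)$.

As long as there is a directed cycle, subtract its least value from all its edges. This increases no value and preserves every difference $\inn(u)-\out(u)$. The last assertion is the sum of (\ref{eq::balance}) over all nodes.
\end{proof}

The next lemma explains why only integer values of $p$ occur in (\ref{eq::alpha}).

\begin{lemma}\label{lemma::convex}
If $1\leq j\leq\Delta-1$ and $z_1,\ldots,z_j>0$, then
\[ \sum_i z_i^q\leq(\Delta-j)^{1-q}\Big(\sum_iz_i+\max_iz_i\Big)^q . \]
\end{lemma}
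\begin{proof}
By homogeneity and symmetry, assume $z_1=\max_iz_i=1$. The function
\[ \Big(\sum_iz_i^q\Big)^{1/q}-(\Delta-j)^{1/q-1}\Big(1+\sum_iz_i\Big) \]
is convex in $(z_2,\ldots,z_j)\in[0,1]^{j-1}$, so its maximum is attained at a vertex of the cube. At a vertex, $k$ of the $z_i$ equal $1$ and the others vanish, for some $1\leq k\leq j$. Since $(\Delta-j)^{1-q}\geq(\Delta-k)^{1-q}$, it is enough to show that $k\leq(\Delta-k)^{1-q}(k+1)^q$, that is,
\[ \Big(\frac{\Delta-k}{k+1}\Big)^q\leq\frac{\Delta-k}{k} . \]
For $k\leq\Delta/2-1$ this follows from (\ref{eq::alpha}). For larger $k$ the base on the left is at most $1$, so the left side is at most $(\Delta-k)/(k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::upper}]
Let $S$ be a set of $s$ nodes. We first make the nodes of $S$ absorb the flow. Define a flow $\varphi'$, with totals $\inn'$ and $\out'$, by visiting the nodes in a topological order of $\varphi$ and multiplying all values leaving $u$ by
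\[ \pi_u=0\ \mbox{ if } u\in S,\qquad \pi_u=\frac{\inn'(u)+\sigma}{\inn(u)+\sigma}\leq 1\ \mbox{ if } u\notin S . \]
Let $\varphi''=\varphi-\varphi'$. For $u\notin S$, inequality (\ref{eq::balance}) gives $\inn''(u)=(1-\pi_u)(\inn(u)+\sigma)\geq\out''(u)$. The differences $\inn''(u)-\out''(u)$ sum to zero over $V$, so $\sum_{u\in S}\inn''(u)\leq\sum_{u\in S}\out''(u)=\sum_{u\in S}\out(u)$. Therefore
\begin{equation}\label{eq::absorbed}
\sum_{u\in S}\inn'(u)\geq\sum_{u\in S}\big(\inn(u)-\out(u)\big)\geq\sum_{u\in S}f(u)-\sigma s .
\end{equation}

Let $A(u)$ and $B(u)$ be the sums of the $q$-th powers of the values of $\varphi'$ entering and leaving $u$, respectively. We claim that, for $u\notin S$,
\begin{equation}\label{eq::potential}
B(u)\leq A(u)+q\sigma(\inn'(u)+\sigma)^{q-1}.
\end{equation}
Let $z_1,\ldots,z_j$ be the values leaving $u$, and assume $j\geq1$. Multiplying (\ref{eq::balance}) by $\pi_u$ gives $\sum_iz_i+\max_iz_i\leq\inn'(u)+\sigma$. If $j=\Delta$, then $\inn'(u)=0$ and $B(u)\leq\sigma^q$. Otherwise, by Lemma \ref{lemma::convex} and the mean value theorem,
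\[ B(u)\leq(\Delta-j)^{1-q}\,\inn'(u)^q+q\sigma(\inn'(u)+\sigma)^{q-1}. \]
At most $\Delta-j$ edges enter $u$, so the first term is at most $A(u)$ by convexity. This proves (\ref{eq::potential}).

No edge of $\varphi'$ starts at a node of $S$, and $\inn'(u)\leq\Delta(f(u)+1)$. Hence
\[ \sum_{u\in S}A(u)=\sum_{u\notin S}\big(B(u)-A(u)\big)=O(Z),\qquad\mbox{where } Z=\sum_{u\in V}(f(u)+1)^{q-1}. \]
At most $\Delta s$ edges enter the nodes of $S$. By H\"older's inequality and (\ref{eq::absorbed}),
\[ \sum_{u\in S}f(u)=O\big(s^{1-\alpha}Z^{\alpha}+s\big). \]

It remains to show that $Z=O(n)$. For $\Delta\geq5$ we have $q-1\leq1$, and Lemma \ref{lemma::flow} suffices. For $\Delta=4$, apply the case $\Delta=5$, just proved, to the $i$ nodes with the most reversals. It shows that the $i$-th largest value of $f$ is $O((n/i)^{1/2})$. Since $q<3$, we get $Z=O\big(\sum_{i\leq n}(n/i)^{(q-1)/2}\big)=O(n)$.
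\end{proof}

\section{The deterministic Majority Rule in undirected unsigned graphs: prescribed histories}\label{sec::histories}
This section proves Theorem \ref{thm::histories}. Negative and parallel edges are allowed during the construction and are removed at its end. Every node is given an intended opinion at every time. A node is {\em correct} if, for all $t\geq1$, its intended opinion at time $t+1$ is the one that the Majority Rule computes from the intended opinions at time $t$. If all nodes are correct, the intended opinions form an actual evolution.

A {\em signal} is a function $x:\mathbf{Z}\rightarrow\{-1,1\}$ with finitely many {\em flips}, a flip being an integer $\tau$ with $x(\tau)\neq x(\tau-1)$. A node {\em shows $x$ with advance $a$} if, for every $\tau$, its intended opinion is
\[ x(\tau)\ \mbox{ at time } 2\tau-a \qquad\mbox{and}\qquad -1\ \mbox{ at time } 2\tau-a-1 . \]
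The graph is built outwards from the observed nodes. A node may issue a {\em request} $(x,a)$, which is later {\em served} by joining that node to a node showing $x$ with advance $a$. The edge is positive unless stated otherwise.

\begin{lemma}\label{lemma::gate}
Let $k>j$, and let $x,y_1,\ldots,y_k$ be signals with $y_1+\cdots+y_k=(j+1)x+\beta$ for a constant $\beta\in\{0,1\}$. Suppose that a node shows $x$ with advance $a$, that its requests $(y_1,a+1),\ldots,(y_k,a+1)$ are served, and that it has at most $j$ further edges. Then it is correct, whatever the pushes along those further edges.
\end{lemma}
\begin{proof}
At time $2\tau-a-1$ the node has opinion $-1$. The sum of its pushes is at least $1$ if $x(\tau)=1$, and at most $0$ if $x(\tau)=-1$. So its next opinion is $x(\tau)$. At time $2\tau-a$ the sum is at most $j-k<0$.
\end{proof}

Such a node is called a {\em gate}. It issues $k$ requests, and through its further edges it can serve up to $j$ copies of the request $(x,a)$.

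Fix an integer $p$ attaining the maximum in (\ref{eq::alpha}), and let
\[ c=\Delta-p,\qquad \rho=\frac{c}{p+1}>1,\qquad \kappa=\frac{c}{p}=\rho^{\,q}. \]
The plan is to use gates with $k=c$ and $j=p$. Each layer of gates should divide the number of flips per request by $\rho$ and multiply the number of requests by $\kappa$. The next lemma provides the division.

\begin{lemma}\label{lemma::split}
There is a constant $K$ with the following property. Let $g$ be odd, and let $x$ be a signal with $mg$ flips, grouped into $m\geq0$ blocks of $g$ consecutive flips. There are signals $y_1,\ldots,y_c$ and $\beta\in\{0,1\}$ such that:
\begin{itemize}
\item[(i)] $y_1+\cdots+y_c=(p+1)x+\beta$, and each flip of $x$ is a flip of exactly $p+1$ of the $y_i$, in the same direction;
\item[(ii)] the flips of each $y_i$ form a union of at most $m/\rho+K$ blocks;
\item[(iii)] these blocks are consecutive (or absent), except for at most $p$ indices $i$, for which they form an initial and a final segment of the $m$ blocks.
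\end{itemize}
\end{lemma}
\begin{proof}
Choose $K\geq4$ such that $4<m/\rho<m-4$ whenever $m>K$. If $m\leq K$, take $p+1$ copies of $x$ and $c-p-1$ constant signals whose sum is $0$ or $1$.

Let $m>K$. Write $p+1$ copies of the list of blocks in a row. We cut the row into $c$ nearly equal segments. For $1\leq i\leq c-1$, write $im/\rho=k_im+u_i$ with $k_i$ an integer and $0\leq u_i<m$. The $i$-th cut is made after position $k_im+z_i$, where $z_i\in\{1,\ldots,m-1\}$ and $|z_i-u_i|\leq2$. Either parity is available for $z_i$. Put $k_0=z_0=0$, $k_c=p$ and $z_c=m$. Every segment has length within $4$ of $m/\rho$, hence strictly between $0$ and $m$. So every block lies in exactly $p+1$ different segments.

Call $i$ {\em wrapped} if $k_i=k_{i-1}+1$. Exactly $p$ indices are wrapped, and $1$ and $c$ are not among them. If $i$ is not wrapped, the $i$-th segment consists of the blocks $z_{i-1}+1,\ldots,z_i$. If $i$ is wrapped, it consists of all blocks except $z_i+1,\ldots,z_{i-1}$, and we require $z_i\equiv z_{i-1}\pmod2$. In both cases the flips in the segment, taken in order of time, alternate in direction. They therefore define a signal $y_i$, and $\beta=\sum_iy_i-(p+1)x$ is constant.

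Evaluate $\beta$ after the last flip of $x$. The signal $y_c$ and the $p$ wrapped signals contain that flip, so they end with the same value as $x$. Each of the other $c-p-1$ signals $y_i$ ends with the value of $x$ just after block $z_i$. Since $g$ is odd, this value is determined by the parity of $z_i$, which is free for these indices. The parities can thus be chosen so that $\beta\in\{0,1\}$.
\end{proof}

\begin{lemma}\label{lemma::p}
If $p\geq2$, then $c\geq2p+2$, and in particular $\Delta\geq8$.
\end{lemma}
\begin{proof}
The ratio in (\ref{eq::alpha}) equals $1-1/\gamma(p)$, where $\gamma(p)=\ln\frac{\Delta-p}{p}\big/\ln\frac{p+1}{p}$. Suppose that $p\geq2$ and $c\leq2p+1$. Then $b=\ln(c/p)$ satisfies $0<b\leq\ln\frac52$. The logarithmic mean of two numbers lies between their geometric and arithmetic means, so
\[ \gamma(p)\leq b\,(p+\tfrac12),\qquad \gamma(p-1)>1+\frac{b}{\ln\frac{p}{p-1}}\geq1+b\sqrt{p(p-1)} . \]
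The difference $p+\frac12-\sqrt{p(p-1)}$ decreases with $p$, and $(\frac52-\sqrt2)\ln\frac52<0.995$. Hence $\gamma(p-1)>\gamma(p)$, contradicting the choice of $p$.
\end{proof}

A gate can serve $p$ requests only if they are identical. Applying Lemma \ref{lemma::split} $r$ times may produce $c^r$ different signals, while only $O(\kappa^r)$ requests can be afforded. The next lemma overcomes this by making all cuts on a coarse grid and by eliminating the rare signals whose flips stay scattered for many layers.

\begin{lemma}\label{lemma::main}
Let $x$ be a signal with $F$ flips, where $F$ is a power of $3$. A request $(x,a)$ can be served using $O(F^q)$ gates of degree at most $\Delta$, leaving $O(F^q)$ requests pending. Each pending request has $O(1)$ flips, all of them flips of $x$, and has advance between $a$ and $a+O(\log F)$.
\end{lemma}
\begin{proof}
{\em Levels.} Number the flips of $x$ from $1$ to $F$. Every signal below has a subset of these flips, with the same directions. Let $R=\lfloor\log_\rho F\rfloor$. For $0\leq r\leq R$, let $g_r$ be the largest power of $3$ not exceeding $\max\{1,F\rho^{-r}(r+1)^{-2}\}$. Divide $\{1,\ldots,F\}$ into intervals of length $g_r$, called $r$-blocks. Every $r$-block is a union of $(r+1)$-blocks. Let $\ell_0=F$ and $\ell_{r+1}=\ell_r/\rho+Kg_r$. For $r\leq R$,
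\begin{equation}\label{eq::ell}
\ell_r\rho^r=F+K\rho\sum_{i<r}g_i\rho^i\leq F+K\rho\sum_{i<r}\Big(\rho^i+\frac{F}{(i+1)^2}\Big)=O(F).
\end{equation}
In particular, $\ell_R=O(1)$.

Every request will be assigned a {\em level} $r$ such that its flips form a union of $r$-blocks, their number is at most $\ell_r$, and its advance lies in $[a,a+2r]$. The initial request has level $0$. For $r<R$, Lemma \ref{lemma::split} with $g=g_r$ {\em splits} a request of level $r$ into $c$ requests of level $r+1$. By Lemma \ref{lemma::gate}, one gate of degree at most $c+p=\Delta$ issues these and serves up to $p$ copies of the original request.

Every gate used in this proof issues more requests than it serves. It is therefore enough to finish with $O(\kappa^R)=O(F^q)$ pending requests, all of level $R$. If $p=1$, then $\kappa=c$ and repeated splitting achieves this. From now on let $p\geq2$.

\smallskip\noindent{\em Plain requests.} A {\em gap} of a signal is a pair of consecutive flips of that signal which are not consecutive flips of $x$. A request is {\em plain} if its signal has no gaps. A nonconstant plain request of level $r$ is determined by its first $r$-block, its number of $r$-blocks and its advance. Now $F/g_r\leq3(r+1)^2\rho^r$, and $\ell_r/g_r=O((r+1)^2)$ by (\ref{eq::ell}). So the number of different plain requests of level $r$ is
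\begin{equation}\label{eq::types}
O\big((r+1)^5\rho^r\big).
\end{equation}
When a signal with $k$ gaps is split, Lemma \ref{lemma::split} shows that each part has at most $k+1$ gaps and that all parts together have at most $(p+1)k+p$ gaps. For $k\geq1$ this total is at most $(2p+1)k$.

Give each request of level $r$ the {\em weight} $\kappa^{-r}$. Replacing $p$ requests of level $r$ by $c$ requests of level $r+1$ preserves the total weight.

\smallskip\noindent{\em Serving a batch.} Let $r<R$, $L_r=\lceil\sqrt{r+1}\,\rceil$ and $L=\min\{L_r,R-r\}$. A {\em batch} consists of $p^L$ copies of one plain request of level $r$. To serve it, build a tree of requests as follows. The root is the given request, and it is split. Recursively, every non-plain request at depth less than $L$ is split. For each inner vertex at depth $j$, use $p^{L-j-1}$ gates. They serve $p^{L-j}$ copies of that vertex and issue $p^{L-j-1}$ copies of each of its children. The pending copies of the leaves have the same total weight as the batch.

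The vertices at depth $1$ have at most $p$ gaps in all, and below the root only signals with gaps are split. So the vertices at depth $L$ have at most $(2p+1)^L$ gaps in all. Thus at most $(2p+1)^L$ of the pending requests are non-plain. Each of them has level $r+L$ and at most $L$ gaps. If $r+L=R$, they are left as they are.

Otherwise $L=L_r$, and they are removed in the following way. Let $y$ be a signal with gaps, and let $\xi$ be its value inside a median gap. Let $y^-$ and $y^+$ be the signals having the flips of $y$ before and after this gap. Then $y=y^-+y^+-\xi$. So a gate requesting $y^-,y^-,y^+,y^+,-\xi,-\xi$ serves one request for $y$. Its degree is $7$, which Lemma \ref{lemma::p} permits. After at most $\lceil\log_2(L+1)\rceil\leq L$ rounds of this operation, the request for $y$ has been replaced by at most $6(L+1)^3$ plain requests. Their advances are at most $a+2r+2L$, so they can all be assigned level $r+L$.

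In either case, serving the batch multiplies its weight $p^L\kappa^{-r}$ by at most $1+\eta_r$, where
\[ \eta_r=6(L_r+1)^3\Big(\frac{2p+1}{c}\Big)^{L_r}. \]
All new requests have level greater than $r$, and those of level less than $R$ are plain.

\smallskip\noindent{\em Serving all levels.} For $r=0,\ldots,R-1$ in turn, consider the pending requests of level $r$, which are all plain. Add dummy copies, for which no edges will be drawn, until the multiplicity of each request is divisible by $p^L$. Then serve them in batches. By (\ref{eq::types}) and $\rho/\kappa=p/(p+1)$, the dummy copies have total weight
\[ \zeta_r=O\Big((r+1)^5\,p^{L_r}\Big(\frac{p}{p+1}\Big)^r\Big). \]
The sum $\sum_r\zeta_r$ is bounded independently of $F$. So is $\sum_r\eta_r$, because $c>2p+1$ by Lemma \ref{lemma::p}. The final weight is thus at most $(1+\sum_r\zeta_r)\prod_r(1+\eta_r)=O(1)$. All remaining requests have level $R$, so there are $O(\kappa^R)$ of them.
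\end{proof}

The remaining requests have few flips, but these may occur late. They will be served by nodes of degree at most $4$. A {\em drop} is a signal with exactly one flip, from $1$ to $-1$.

\begin{lemma}\label{lemma::few}
For every $f\geq 0$ there is a constant $C_f$ such that a request $(x,a)$ with at most $f$ flips can be served, along an edge of either sign, using at most $C_f$ nodes of degree at most $4$ and leaving at most $C_f$ requests pending. Each pending request is for a drop whose flip is a flip of $x$, with advance in $[a,a+C_f]$, along an edge of prescribed sign.
\end{lemma}
\begin{proof}
A constant signal is supplied by a $4$-cycle whose nodes show it with advances $a,a+1,a,a+1$. The two neighbors of a node on the cycle always hold the opinion that the node must take next, so one outside edge has no effect.

For nonconstant $x$, suppose that signals $y_1,y_2,y_3$ satisfy, for all $\tau$,
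\begin{equation}\label{eq::latch}
x(\tau)=1\iff y_1(\tau)+y_2(\tau)+y_3(\tau)+x(\tau-1)>0 .
\end{equation}
Serve $(x,a)$ by a gate $u$ with $k=2$ and $j=1$, joined to two new nodes that show $x$ with advance $a+1$. Each new node requests $y_2$ and $y_3$ along positive edges and $-y_1$ along a negative edge, all with advance $a+2$. At time $2\tau-a-2$, a new node has opinion $-1$ and receives the four pushes in (\ref{eq::latch}), the last one from $u$. So its next opinion is $x(\tau)$. At time $2\tau-a-1$ all its neighbors have opinion $-1$, so three of its four pushes are $-1$. Hence the new nodes are correct.

Let $\tau_0$ be the first flip of $x$. Let $x'$ be the signal having only this flip of $x$, and let $x''$ be obtained from $x$ by setting all values before $\tau_0$ equal to $x(\tau_0)$. Then $x''$ has one flip fewer than $x$.
\begin{itemize}
\item If $x$ starts at $-1$, take $(y_1,y_2,y_3)=(x',x'',x'')$. Then $-y_1$ is a drop.
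\item If $x$ starts at $1$, take $(y_1,y_2,y_3)=(x,x'',1)$. Then $-y_1=-x$ falls under the previous case.
\end{itemize}
For $\tau<\tau_0$, the sum in (\ref{eq::latch}) is $0$ in the first case and $2$ in the second. For $\tau\geq\tau_0$ it is $2x(\tau)+1+x(\tau-1)$ in both cases. So (\ref{eq::latch}) holds, and the lemma follows by induction on $f$.
\end{proof}

If a drop flips at $\tau_0$, a node showing it with advance $a$ has opinion $1$ exactly at the times $t<e$ with $t\equiv e\pmod2$, where $e=2\tau_0-a$. Call $e$ the {\em expiry} of the node, and of the corresponding request.

\begin{lemma}\label{lemma::timer}
Any $D\geq1$ requests for drops with expiries in $[-H,H]$ can be served, along edges of any signs, using $O(D+H)$ nodes of degree at most $4$ and leaving no request pending.
\end{lemma}
\begin{proof}
Serve each request of expiry $e$ by a gate with $k=2$ and $j=1$, joined to two new nodes of expiry $e-1$. These $2D$ new nodes are made the leaves of a tree. For decreasing $e$, group the tree nodes of expiry $e$ into pairs and at most one singleton, and give each group a new parent of expiry $e-1$. Stop at the first $e<-H-1$ for which there is just one tree node. This node is the root.

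Join every tree node to its own node of constant opinion $-1$, supplied by a $4$-cycle. Give the root a second such neighbor in place of a parent. At times $t\geq1$ this neighbor has the same opinions as a parent would have.

A tree node of expiry $e$ now has a parent of expiry $e-1$, a constant neighbor, and one or two neighbors of expiry $e+1$. If $t\equiv e\pmod2$, all of them have opinion $-1$ at time $t$. Otherwise the node itself has opinion $-1$, and the sum of its pushes is at least $1$ for $t<e-1$ and at most $0$ for $t\geq e-1$. So the node is correct.

If there are $n_e$ tree nodes of expiry $e$, of which $D_e$ are leaves, then $n_e\leq D_e+(n_{e+1}+1)/2$. Summing over the $O(H+\log 2D)$ values of $e$ gives $\sum_en_e=O(D+H)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm::histories}]
For a word $w=w^i$, choose signals $x$ and $y$ with $x(\tau)=w_{2\tau}$ and $y(\tau)=w_{2\tau-1}$ wherever these letters exist. Within this range the two signals have $f_i$ flips in all. Extend them without flips to the left. To the right, add consecutive flips until the number of flips of each signal is a power of $3$ not exceeding $3(f_i+1)$.

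Let $v_i$ be a node of degree $3$ which requests $(x,1)$ and $(y,2)$ and is joined to a node of its own triangle of constant opinion $1$. At time $2\tau-1$ its neighbors have opinions $x(\tau),-1,1$. At time $2\tau-2$ they have opinions $-1,y(\tau),1$. So $v_i$ is correct with intended opinions $x(\tau)$ at time $2\tau$ and $y(\tau)$ at time $2\tau-1$, and these spell $w^i$ at times $1,\ldots,T$.

Apply Lemma \ref{lemma::main} to these $2s$ requests, and then Lemma \ref{lemma::few} to all requests left pending. This uses $O(\sum_i(f_i+1)^q)$ nodes and leaves $O(\sum_i(f_i+1)^q)$ requests for drops. Their expiries have absolute value $O(T)$, and a single application of Lemma \ref{lemma::timer} serves them all. The result is a loopless signed multigraph of the required size and of maximum degree at most $\Delta$, in which every node is correct. Let $\omega_t$ be its intended configurations.

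Signs and parallel edges are removed by a standard covering construction. Take the nodes $(u,h,\epsilon)$, where $u$ is a node of the multigraph, $h\in\mathbf{Z}/\Delta\mathbf{Z}$ and $\epsilon\in\{-1,1\}$. For each adjacent pair, fix an order $u,v$ and number the edges between them from $0$. Replace edge number $k$, of sign $\lambda$, by positive edges joining $(u,h,\epsilon)$ to $(v,h+k,\lambda\epsilon)$ for all $h$ and $\epsilon$. The new graph is simple and unsigned, has the same degrees, and is larger by the factor $2\Delta$.

Give $(u,h,\epsilon)$ the opinion $\epsilon\,\omega_t(u)$ at time $t$. Its opinion and the sum of its pushes are then $\epsilon$ times those of $u$, so it obeys the Majority Rule. The history of $(v_i,0,1)$ begins with $w^i$.
\end{proof}

\section{Groups of individuals: number of opinion configurations met}\label{sec::tight}
To turn reversals into distinct configurations we use the balanced Gray codes of Bhat and Savage \cite{BS1996}. For every $k\geq1$, the $2^k$ binary words of length $k$ can be listed so that consecutive words differ in one coordinate and each coordinate changes at most $2^k/k+2$ times.

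\begin{proof}[Proof of Theorem \ref{thm::tight}]
The upper bound in (i) is Theorem \ref{thm::upper}. If $S$ meets a new configuration at a time $t\geq3$, some node of $S$ has different opinions at times $t$ and $t-2$. So the number of configurations met by $S$ exceeds the number of its reversals by at most $2$. It is also at most $2^s$, which gives the upper bound in (ii).

For the lower bounds, first let $N\geq s$ be any integer and let $M=(N/s)^{\alpha}\geq1$. Notice that $sM\leq N$ and $sM^q=N$. By Theorem \ref{thm::histories}, any $s$ words of a common length $O(sM)$, with $O(M)$ reversals each, are displayed in a graph with $O(N)$ nodes.

For (i), take $s$ copies of the word $1,1,-1,-1,1,1,\ldots$ of length $\lceil M\rceil+2$. They have at least $sM$ reversals in total.

For (ii), let $k$ be the largest integer with $1\leq k\leq s$ and $2^k/k\leq2M$. Form $\lfloor s/k\rfloor$ groups of $k$ coordinates, and keep the other coordinates constant. Let the groups run through a balanced Gray code one after the other, each group staying at its last word once it has finished. This gives a sequence of
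\[ T=1+\lfloor s/k\rfloor(2^k-1)\leq1+2sM \]
configurations. They are distinct, since no group ever returns to a word it has left. Each coordinate changes at most $4M$ times, and so has at most $8M$ reversals. If $k=s$, then $T=2^s$. If $k<s$, then $2^{k+1}/(k+1)>2M$, so $2^k/k>M$ and $T\geq\frac{s}{2k}\,2^{k-1}\geq sM/4$.

Thus, for some constant $C$, graphs with at most $CN$ nodes give $s^{1-\alpha}N^{\alpha}$ reversals in (i) and $\min\{2^s,\frac14s^{1-\alpha}N^{\alpha}\}$ configurations in (ii). For $n\geq C$, take $N=\lfloor n/C\rfloor$ and add isolated nodes to reach exactly $n$ nodes. This proves both bounds when $s\leq N$. When $s>N$, use the construction for a set of $N$ nodes, which already gives $\Omega(n)$ reversals or configurations, and enlarge the set arbitrarily.
\end{proof}

\end{document}
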